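\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\cen}{\operatorname{cen}}
\newcommand{\med}{\operatorname{med}}
\newcommand{\E}{\mathbb{E}}

\title{Budget-Balanced Ordered Weighted Averages\\ and the Maximum Distance in Facility Location Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An ordered weighted average (OWA) of $n$ locations on an interval is manipulable unless it is an order statistic. We ask which OWAs become strategy-proof when agents, whose costs are distance plus payment, may pay one another, with no subsidy and no surplus. Besides order statistics, they are exactly the OWAs that use two ranks $a,b$ of equal parity with $w_a\binom{n-1}{a-1}=w_b\binom{n-1}{b-1}$. Consequently, the maximum distance to the facility can be minimized exactly if and only if $n$ is odd. For even $n$ we study all strategy-proof, budget-balanced mechanisms. The best deterministic approximation ratio for the maximum distance is $1+1/\bigl(1+\binom{n-1}{n/2}\bigr)$ when $4$ divides $n$, and $1+2^{-\Theta(n)}$ for all even $n\ge4$. Among ex post Pareto efficient randomized mechanisms, the exact formula holds for every even $n$. Without money, the optimal ratios on the line are $2$ (deterministic) and $3/2$ (randomized).
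\end{abstract}

\section{Introduction}

\begin{table}[tb]
\centering
\caption{Optimal approximation ratios of strategy-proof mechanisms for the maximum distance, with $\varepsilon_n=1/\bigl(1+\binom{n-1}{n/2}\bigr)$. The last four rows allow budget-balanced payments and follow from Theorems~\ref{thm:owa}, \ref{thm:lower}, \ref{thm:upper} and~\ref{thm:all}.}
\label{tbl}
\smallskip
\begin{tabular}{lcc}
\toprule
 & Deterministic & Randomized, ex post Pareto efficient\\
\midrule
No money~\cite{PT} & $2$ & $3/2$\\
\midrule
$n$ odd & $1$ & $1$\\
$n\equiv0\pmod 4$ & $1+\varepsilon_n$ & $1+\varepsilon_n$\\
$n\equiv2\pmod 4$, $n\ge6$ & $1+2^{-\Theta(n)}$, at most $1+1/n$ & $1+\varepsilon_n$\\
$n=2$ & $2$ & $3/2$\\
\bottomrule
\end{tabular}
\end{table}

A group that has to agree on a number often averages the proposals of its members. In a facility location game, the number is a site on a street and each member wants it near her home. Averages give remote residents a say, but they also reward exaggeration.

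Yoshida, Kimura, Todo and Yokoo~\cite{YKTY} made this conflict precise for the ordered weighted averages (OWAs) of Yager~\cite{Yager}. They showed that the only strategy-proof OWAs are the order statistics. They also showed that an OWA guaranteeing individual fair share fails even the weak requirement of non-obvious manipulability.

Money is the classical remedy, and every OWA becomes strategy-proof if each agent pays for the distance by which she moves the facility. However, a self-governing group has nobody outside it to take the revenue, and handing the revenue back may restore the incentive to lie. We therefore ask: \emph{which OWAs can be made strategy-proof by payments that always sum to zero?} To our knowledge, this question has not been studied.

Our first contribution is a complete answer. Apart from the order statistics, such an OWA must use exactly two ranks of equal parity, and these ranks determine its weights. For odd $n$ the list contains the center, i.e., the midpoint of the two extreme reports. Thus an odd number of agents can truthfully choose the location that minimizes the maximum distance, using only transfers among themselves. An even number cannot.

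Our second contribution measures the loss for even $n$ over all mechanisms, whether or not they are OWAs; see Table~\ref{tbl}. When $4$ divides $n$, a median of three OWAs is optimal, with ratio $5/4$ for four agents and $37/36$ for eight. For the other even $n\ge6$, a fixed-point construction gives a deterministic mechanism with exponentially small loss, although we do not determine the exact deterministic optimum. All our guarantees concern the distance to the facility. Payments serve only as incentives, and Section~\ref{sec:end} explains why they are left out of the objective.

Sections~\ref{sec:lit} and~\ref{sec:model} present earlier work and the model. Section~\ref{sec:warm} collects basic facts about payments, and Section~\ref{sec:owa} classifies the OWAs. Section~\ref{sec:even} treats even $n$, and Section~\ref{sec:end} concludes.

\section{Literature Review}
\label{sec:lit}

Strategy-proof location without money goes back to Moulin~\cite{Moulin80}. Procaccia and Tennenholtz~\cite{PT} proved the tight ratios $2$ and $3/2$ for the maximum distance on the line. Aziz et al.~\cite{Aziz} developed the fairness properties that Yoshida et al.~\cite{YKTY} characterized for OWAs. Recently, Gomes et al.~\cite{Gomes} relaxed the model by letting the facility leave the space in which the agents live. Payments appear in work on obviously strategy-proof location~\cite{FV} and on strategic facilities~\cite{LWZ}, which addresses different questions.

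Budget balance has mainly been studied for the utilitarian objective. It is compatible with efficiency for quadratic valuations~\cite{GL75}, but not in general~\cite{GL79,Walker}. We use the alternating-sum test from Walker's proof~\cite{Walker}. Rebates that are linear in order statistics are due to Moulin~\cite{Moulin09} and Guo and Conitzer~\cite{GC}; see Guo~\cite{Guo} for recent progress on approximate balance in public projects. The closest work in technique is by Long, Mishra and Sharma~\cite{LMS}. They allocate one object by a lottery over ranks, and obtain exact balance with exponentially small loss from a binomial condition like the one in Lemma~\ref{lem:refund}.

A general way to balance the budget is to ignore one agent, called the sink, and give her the revenue~\cite{GL79,Faltings}. Nath and Sandholm~\cite{NS} showed that deterministic neutral mechanisms need a sink when valuations are arbitrary within bounds. For the maximum distance, a fixed sink forces ratio at least $2$, since she may be the only remote resident. On the same profile, taking the center after removing a uniformly random sink gives ratio $1+1/n$ for $n\ge3$. Our mechanisms are anonymous and have no sink.

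\section{Model}
\label{sec:model}

There are $n\ge2$ agents with locations $x_i\in A=[0,1]$. The sorted profile is $x_{(1)}\le\dots\le x_{(n)}$, and $x_{-i}$ is the profile without agent $i$. A \emph{rule} is a map $f:A^n\to A$. It is an \emph{OWA} if $f(x)=\sum_jw_jx_{(j)}$ for nonnegative weights with sum one, and an \emph{order statistic} if some $w_j=1$. The \emph{center} is $\cen(x)=(x_{(1)}+x_{(n)})/2$.

\subsection{Incentive and Budget Properties}

A \emph{mechanism} consists of a rule $f$ and payments $p_i:A^n\to\mathbb R$. An agent's \emph{net cost} is her distance to the facility plus her payment.

\begin{definition}
A mechanism is \emph{strategy-proof (SP)} if, for all $i$, $x$ and $x_i'$,
\[
|x_i-f(x)|+p_i(x)\le|x_i-f(x_i',x_{-i})|+p_i(x_i',x_{-i}).
\]
It is \emph{budget-balanced (BB)} if $\sum_ip_i(x)=0$ for all $x$. A rule is \emph{balanceable} if some payments make it both SP and BB.
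\end{definition}

Mechanisms are deterministic unless stated otherwise, and we assume neither anonymity nor continuity. A \emph{randomized} mechanism maps profiles measurably to lotteries, and SP and BB are then required in expectation. It is \emph{ex post Pareto efficient} if its location always lies in $[x_{(1)},x_{(n)}]$.

\subsection{Fairness Properties}

A rule has \emph{ratio} at most $\rho$ if, at every profile, the (expected) maximum distance to the facility is at most $\rho$ times the optimum. Since
\[
\max_i|x_i-y|=\tfrac12(x_{(n)}-x_{(1)})+|y-\cen(x)|,
\]
ratio at most $1+\varepsilon$ means $\E|f(x)-\cen(x)|\le\varepsilon(x_{(n)}-x_{(1)})/2$. Order statistics have ratio $2$.

A rule satisfies \emph{individual fair share (IFS)} if no distance ever exceeds $1-1/n$. It satisfies \emph{proportional fairness (PF)} if the members of any set $S$ of agents are always within $1-|S|/n+\max_{i,j\in S}|x_i-x_j|$ of the facility~\cite{Aziz}. By~\cite{YKTY}, an OWA satisfies IFS exactly when $w_1,w_n\ge1/n$, and PF exactly when all its weights equal $1/n$.

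\section{Warm-Up: Payments for OWAs}
\label{sec:warm}

We first adapt standard implementation arguments to distances. Call functions $m_i=m_i(x_{-i})$ \emph{anchors} for $f$ if $f(x)$ always lies weakly between $x_i$ and $m_i$.

\begin{lemma}\label{lem:pay}
\begin{enumerate}
\item[(a)] If $f$ has anchors $m_i$, then the payments $p_i=|f-m_i|+h_i(x_{-i})$ are SP for any functions $h_i$.
\item[(b)] In an SP mechanism, fix $i$ and $x_{-i}$, and let $C(t)$ be the truthful net cost of agent $i$ at location $t$. If $f(t,x_{-i})>t$ throughout an open interval, then $C$ has slope $-1$ on its closure. If $f(t,x_{-i})<t$ throughout, the slope is $+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A report leading to $y$ costs $|x_i-y|+|y-m_i|+h_i\ge|x_i-m_i|+h_i$, and the true report attains equality.

(b) By SP, $C$ is a minimum of $1$-Lipschitz functions, so it is $1$-Lipschitz. If $t\le s\le f(t,x_{-i})$, an agent at $s$ can report $t$, so $C(s)\le C(t)-(s-t)$. Hence the right derivative is $-1$ throughout the interval. The other case is symmetric.
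\end{proof}

Let $f$ be an OWA that is not an order statistic. The map $t\mapsto f(t,x_{-i})$ is nondecreasing with Lipschitz constant $\max_jw_j<1$. It therefore has a unique fixed point $m_i(x_{-i})$, and these fixed points are anchors. By Lemma~\ref{lem:pay}(b), SP forces $C(t)-|t-m_i|$ to be constant. This proves the following.

\begin{proposition}\label{prp:toll}
For an OWA that is not an order statistic, the SP payments are exactly those of the form $p_i=|f-m_i|+h_i(x_{-i})$.
\end{proposition}

Call $T:A^n\to\mathbb R$ \emph{refundable} if $T(x)=\sum_ih_i(x_{-i})$ for some functions $h_i$. The \emph{alternating sum} of $T$ on a box $\prod_i\{a_i,b_i\}$ is $\sum_x(-1)^{|\{i:\,x_i=a_i\}|}T(x)$. It vanishes if $T$ ignores some coordinate on the box, and hence whenever $T$ is refundable. For symmetric $T$, the alternating sum on $\{0,1\}^n$ is
\[
\Delta T=\sum_{k=0}^n(-1)^k\binom nk T(0^k1^{n-k}).
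\]
In particular,
\begin{equation}\label{eq:delta}
\Delta x_{(j)}=\sum_{k<j}(-1)^k\binom nk=(-1)^{j-1}\binom{n-1}{j-1}.
\end{equation}

\begin{lemma}[cf.~\cite{Moulin09,GC,LMS}]\label{lem:refund}
A linear combination $T$ of order statistics is refundable if and only if $\Delta T=0$. In that case, one symmetric function $h$ serves for all agents.
\end{lemma}

\begin{proof}
Only sufficiency remains. Put $x_{(0)}=0$, $x_{(n+1)}=1$ and $\tau_k=T(0^k1^{n-k})$, so that $T=\sum_{k=0}^n\tau_k(x_{(k+1)}-x_{(k)})$. For $z\in A^{n-1}$, with $z_{(0)}=0$ and $z_{(n)}=1$, set
\[
h(z)=\sum_{k=0}^{n-1}\eta_k(z_{(k+1)}-z_{(k)}),\qquad
\eta_k=\frac{(-1)^k}{n\binom{n-1}k}\sum_{j\le k}(-1)^j\binom nj\tau_j .
\]
The coefficient of $x_{(k+1)}-x_{(k)}$ in $\sum_ih(x_{-i})$ is $k\eta_{k-1}+(n-k)\eta_k$. It equals $\tau_k$ for $k<n$ by the choice of $\eta$, and for $k=n$ because $\Delta T=0$.
\end{proof}

\section{Balanceable OWAs}
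\label{sec:owa}

\begin{theorem}\label{thm:owa}
An OWA is balanceable if and only if either (i) it is an order statistic, or (ii) it has exactly two positive weights $w_a,w_b$, and
\[
a\equiv b\pmod2,\qquad w_a\binom{n-1}{a-1}=w_b\binom{n-1}{b-1}.
\]
\end{theorem}

\begin{proof}
Order statistics are SP without payments. By Proposition~\ref{prp:toll}, any other OWA is balanceable exactly when $T=\sum_i|f-m_i|$ is refundable.

\emph{Two positive weights.} Let $a<b$ and $z=x_{-i}$. Then $x_{(a)}$ and $x_{(b)}$ are the projections of $x_i$ onto $[z_{(a-1)},z_{(a)}]$ and $[z_{(b-1)},z_{(b)}]$, and $m_i=w_az_{(a)}+w_bz_{(b-1)}$. At most one of the nonnegative numbers $z_{(a)}-x_{(a)}$ and $x_{(b)}-z_{(b-1)}$ is nonzero, so
\begin{equation}\label{eq:two}
|f-m_i|=\bigl(w_bx_{(b)}-w_ax_{(a)}\bigr)+\bigl(w_az_{(a)}-w_bz_{(b-1)}\bigr).
\end{equation}
The second bracket depends only on $x_{-i}$. Thus $T$ is refundable exactly when $w_bx_{(b)}-w_ax_{(a)}$ is. By Lemma~\ref{lem:refund} and Eq.~\eqref{eq:delta}, this is condition (ii).

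\emph{Three or more positive weights.} We find a box on which the alternating sum of $T$ is nonzero. Let the positive weights be $\omega_1,\dots,\omega_\kappa$, at ranks $j_1<\dots<j_\kappa$. Split $\{1,\dots,n\}$ into consecutive blocks $N_c\ni j_c$. Choose $0<\xi_1<\dots<\xi_\kappa<1$ with $\sum_c\omega_c\xi_c=\xi_2$: take $\xi_2=1/2$, take the later points slightly larger, and solve for $\xi_1$.

Consider profiles in which, for every $c$, the agents of $N_c$ report sufficiently close to $\xi_c$. Then $y_c=x_{(j_c)}$ depends only on block $N_c$, and $f=\sum_c\omega_cy_c$ is close to $\xi_2$. On a box of such profiles, each $y_c$ has alternating sum zero, and so does $f$. For $i\notin N_2$, the sign of $x_i-f$ is constant on the box. Hence $|f-m_i|=\pm(f-m_i)$ with a constant sign, and this term contributes zero.

Now let $i\in N_2$. Put $e=\sum_{c\ne2}\omega_cy_c/(1-\omega_2)$, so that $f=e+\omega_2(y_2-e)$. Near $\xi_2$, the value $y_2$ is the projection of $x_i$ onto an interval determined by the rest of $N_2$. Let $\bar e$ be the projection of $e$ onto that interval. The point $e+\omega_2(\bar e-e)$ is close to $\xi_2$ and also projects to $\bar e$, so it is the fixed point $m_i$. Therefore
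\[
|f-m_i|=\omega_2|y_2-\bar e|=\omega_2|y_2-e|-\omega_2|\bar e-e|.
\]
The last term ignores $x_i$. So the alternating sum of $T$ is $|N_2|\omega_2$ times that of $|y_2-e|$.

Let the agents of $N_c$ all choose between the same two values. By Eq.~\eqref{eq:delta} applied within the block, the signs of the choices that make $y_c$ high have a nonzero sum. The signs of the other choices have the opposite sum. Up to a nonzero factor, we are left with the alternating sum of $|y_2-e|$ in the $\kappa$ variables $y_c$.

Write $y_2-e=\sum_c\alpha_c(y_c-\xi_c)$, where every $\alpha_c\ne0$. For small $\epsilon>0$, choose the two values so that the $c$-th summand ranges over $\{0,\epsilon\}$ for $c\ne2$, and over $\{-\epsilon,0\}$ for $c=2$. The alternating sum is then
\[
\pm\epsilon\sum_{k=0}^\kappa(-1)^k\binom\kappa k|k-1|=\pm2\epsilon,
\]
because $|k-1|$ differs from the linear function $k-1$ only at $k=0$. Hence $T$ is not refundable.
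\end{proof}

\begin{example}
For three agents, place the facility at the center. Charge each agent half the range of all reports, minus three quarters of the distance between the other two reports. At $(0.4,0.5,0.8)$, the facility is at $0.6$ and the payments are $(-0.025,-0.1,0.125)$. By reporting $0$, the first agent would save $0.2$ in distance and pay $0.2$ more.
\end{example}

The theorem shows exactly when transfers remove the conflict found in~\cite{YKTY}.

\begin{corollary}\label{cor:fair}
A balanceable OWA satisfies IFS if and only if it is the center and $n$ is odd. No balanceable OWA satisfies PF. For odd $n$ and each $1\le k\le n$, some balanceable OWA always minimizes the sum of the $k$ largest distances.
\end{corollary}

\begin{proof}
The first two claims follow from Theorem~\ref{thm:owa} and the weight conditions in Section~\ref{sec:model}. For the third, let $a=\lceil k/2\rceil$. The OWA $(x_{(a)}+x_{(n+1-a)})/2$ is balanceable for odd $n$. From any location, the distances to $x_{(j)}$ and $x_{(n+1-j)}$ sum to at least $d_j=x_{(n+1-j)}-x_{(j)}$. So the objective is at least $\sum_{j\le a}d_j$ for even $k$, and at least $\sum_{j<a}d_j+d_a/2$ for odd $k$. This OWA attains these bounds.
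\end{proof}

\section{The Maximum Distance for Even $n$}
\label{sec:even}

We now allow arbitrary rules. Throughout this section,
\[
n=2\ell,\qquad B=\binom{n-1}{\ell},\qquad\varepsilon_n=\frac1{B+1}.
\]

\subsection{A Lower Bound}

\begin{theorem}\label{thm:lower}
Let $n$ be even. An SP and BB mechanism has ratio at least $1+\varepsilon_n$ if it is deterministic, or if it is randomized and ex post Pareto efficient. For $n=2$, a deterministic one has ratio at least $2$.
\end{theorem}

\begin{proof}
Let the ratio be $1+\varepsilon$; we may assume $\varepsilon<1$. In both cases the facility then lies in $[x_{(1)},x_{(n)}]$. Fix $a<c$ and consider the box $\{a,c\}^n$. Let $\phi_k$ be the average of $(\E f-a)/(c-a)$ over its profiles with $k$ reports at $c$. Let $q_k$ be the average of
\[
\frac{\E p_i(c,x_{-i})-\E p_i(a,x_{-i})}{c-a}
\]
over all $i$ and all $x_{-i}\in\{a,c\}^{n-1}$ with $k$ reports at $c$.

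The SP constraints between $a$ and $c$ give $|q_k|\le\phi_{k+1}-\phi_k$. Taking the alternating sum of BB gives $\sum_{k=0}^{n-1}(-1)^k\binom{n-1}kq_k=0$. Since $n-1$ is odd and $B$ is the largest of these binomial coefficients,
\begin{equation}\label{eq:key}
q_0-q_{n-1}\le B\sum_{k=1}^{n-2}|q_k|\le B(\phi_{n-1}-\phi_1).
\end{equation}

\emph{Deterministic mechanisms.} If agent $i$ reports $t>a$ and all others report $a$, then $f<t$ because $\varepsilon<1$. By Lemma~\ref{lem:pay}(b), her net cost rises by $c-a$ as $t$ goes from $a$ to $c$. Hence $q_0=\phi_1$, and symmetrically $-q_{n-1}=1-\phi_{n-1}$. Eq.~\eqref{eq:key} now yields
\[
1\le(B+1)(\phi_{n-1}-\phi_1)\le(B+1)\varepsilon.
\]
For $n=2$ the middle expression is zero, which contradicts the assumption $\varepsilon<1$.

\emph{Randomized mechanisms.} At the profile where $i$ reports $t>a$ and the others report $a$, let $U=(2f-a-t)/(t-a)\in[-1,1]$. Then $\E|U|\le\varepsilon$. Let $\mu(a,t)$ be the average of $\E U$ over $i$. The expected net cost $C$ of agent $i$ is $1$-Lipschitz. With $f$ drawn at report $t$, SP gives $C(t)-C(s)\ge\E(|t-f|-|s-f|)$. Letting $s\uparrow t$, we get for almost every $t$
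\[
C'(t)\ge1-2\Pr[U=1]\ge1-\E(|U|+U)\ge1-\varepsilon-\E U.
\]
Write $\mu=\mu(a,c)$ and $\bar\mu=\int_0^1\mu(a,a+\theta(c-a))\,d\theta$. Integrate over $[a,c]$, average over $i$, and subtract the normalized distance $(1-\mu)/2$ at $t=c$. This gives
\[
q_0\ge\tfrac12-\varepsilon-\bar\mu+\tfrac\mu2,\qquad\phi_1=\tfrac{1+\mu}2.
\]
Define $\nu$ and $\bar\nu=\int_0^1\nu(c-\theta(c-a),c)\,d\theta$ by reflection, with the lone agent on the left. Then $-q_{n-1}\ge\frac12-\varepsilon-\bar\nu+\frac\nu2$ and $\phi_{n-1}=\frac{1-\nu}2$. Since $\mu,\nu\ge-\varepsilon$, Eq.~\eqref{eq:key} gives
\[
1-(B+1)\varepsilon\le(\bar\mu-\mu)+(\bar\nu-\nu).
\]
Finally, draw $a$ uniformly from $[0,1/2]$ and, independently, $\log(c-a)$ uniformly from $[-2L,-L]$. Shrinking $[a,c]$ by a fixed factor $\theta>0$ toward either endpoint changes its law by $o(1)$ in total variation as $L\to\infty$. By bounded convergence, the expectation of the right-hand side tends to zero. Thus $\varepsilon\ge\varepsilon_n$.
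\end{proof}

\subsection{Matching Mechanisms}

For an OWA $g$ of $n-1$ reports with weights $v_1,\dots,v_{n-1}$, define
\[
H_g(x)=\sum_{\ell\text{ leftmost agents }i}g(x_{-i})\;-\sum_{\ell\text{ rightmost agents }i}g(x_{-i}).
\]
This is a linear combination of order statistics. At the profile $0^k1^{n-k}$, deleting a zero rather than a one raises $g$ by $v_k$. Therefore
\begin{equation}\label{eq:H}
\Delta H_g=\sum_{k=1}^{n-1}(-1)^k\binom nk\min(k,n-k)\,v_k.
\end{equation}

\begin{theorem}\label{thm:upper}
The ratio $1+\varepsilon_n$ is attained by a deterministic SP and BB mechanism if $4$ divides $n$. For every even $n$, it is attained by an ex post Pareto efficient randomized SP and BB mechanism.
\end{theorem}

\begin{proof}
Write $s=\varepsilon_n$, so that $sB=1-s$. Suppose first that $\ell$ is even. Put
\[
m^-=(1-s)\cen(x)+sx_{(\ell)},\quad m^+=(1-s)\cen(x)+sx_{(\ell+1)},\quad f=\med(m^-,x_{(\ell)},m^+).
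\]
As $f\in[m^-,m^+]$, the ratio is at most $1+s$.

We show that $m_i=g(x_{-i})$ are anchors, where $g(z)=(1-s)(z_{(1)}+z_{(n-1)})/2+sz_{(\ell)}$. Label the agents from left to right. Then
\[
m_1\ge m^+=m_2=\dots=m_\ell,\qquad m_{\ell+1}=\dots=m_{n-1}=m^-\ge m_n.
\]
We have $x_1\le f\le m_1$. For $2\le i\le\ell$, either $f=m_i$, or $f<m^+$ and then $x_i\le x_{(\ell)}\le f<m_i$. Likewise $m_n\le f\le x_n$. For $\ell<i<n$, either $f=m_i$ or $m_i<f\le x_{(\ell)}\le x_i$.

Half of the anchors lie on each side of $f$, so $\sum_i|f-m_i|=H_g$. By Eq.~\eqref{eq:H} and $\ell\binom n\ell=nB$, we have $\Delta H_g=n\bigl(sB-(1-s)\bigr)=0$. Lemmas~\ref{lem:pay}(a) and~\ref{lem:refund} now give SP and BB payments.

For arbitrary $\ell$, choose the center with probability $1-s$ and $x_{(\ell)}$ with probability $s$. The ratio is at most $1+s$. With $\sigma=(-1)^{\ell-1}$, charge every agent
\[
P(x)=(1-s)\frac{x_{(n)}-x_{(1)}}2+s\,\sigma x_{(\ell)}.
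\]
By Eq.~\eqref{eq:two}, the center is SP with the charge $(x_{(n)}-x_{(1)})/2$. The rule $x_{(\ell)}$ is SP with the charge $\sigma x_{(\ell)}$. Indeed, $y\mapsto|x_i-y|+\sigma y$ is convex with a minimum at $x_i$, and truth-telling projects $x_i$ onto the interval of attainable outcomes. So the mixture is SP. By Eq.~\eqref{eq:delta}, $\Delta P=-(1-s)+sB=0$, and the total charge $nP$ is refundable.
\end{proof}

\subsection{Deterministic Mechanisms for All Even $n\ge6$}

When $\ell$ is odd, the middle rank has the wrong sign in Eq.~\eqref{eq:H}, and the deterministic construction above fails. We instead put small weights on ranks near the right end. Given candidate anchors, we solve the budget equation for the location. We then use a contraction to find candidates that really are anchors for the resulting rule.

\begin{theorem}\label{thm:all}
Let $n$ and $r\ge2$ be even, with $n\ge8r-10$. There is a deterministic SP and BB mechanism with ratio at most
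\[
1+\frac{r-1}{\binom{n-2}{r-1}+r}.
\]
In particular, for even $n\ge6$, the optimal deterministic ratio is at most $1+1/n$ and is $1+2^{-\Theta(n)}$.
\end{theorem}

\begin{proof}
Put $u=1/\bigl(\binom{n-2}{r-1}+r\bigr)$ and $v=(1-(r-1)u)/2$. We have $\ell\ge4r-5$, $u\le1/n\le1/6$, and $(r-1)u\le v$. Let $g$ give weight $v$ to the smallest and the largest of its $n-1$ inputs, and weight $u$ to each of the second through $r$-th largest. Since $r$ is even, Eq.~\eqref{eq:H} gives
\[
\frac{\Delta H_g}n=-2v+u\sum_{t=2}^r(-1)^t\binom{n-1}{t-1}=-2v+u\left(\binom{n-2}{r-1}+1\right)=0.
\]
Hence $H_g(x)=\sum_ih(x_{-i})$ for a symmetric function $h$.

\medskip\noindent\emph{Step 1: candidate anchors.}
Let $K_d=\{Z\in A^d:Z_1\ge\dots\ge Z_d\}$. Such vectors will list the rightmost reports, measured from the leftmost one. On $K_r$, define
\[
\gamma(Z)=vZ_1+u(Z_2+\dots+Z_r),\qquad D=\{Z:\gamma(Z)\le Z_r\}.
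\]
Say that a function on a convex set has \emph{slopes} in closed intervals $J_1,J_2,\dots$ if its increment between any two points $Z,Z'$ can be written as $\sum_tc_t(Z_t'-Z_t)$ with $c_t\in J_t$. Equivalently, the increment is always at most $\sum_t\max_{c\in J_t}c(Z_t'-Z_t)$. This property is preserved by maxima, by uniform limits, and by continuous gluing of finitely many closed convex pieces.

Let $\mathcal M$ be the set of functions $M:K_r\to\mathbb R$ that equal $\gamma$ on $D$ and have slopes
\[
[v-u,v+u]\text{ in }Z_1,\qquad[0,2u]\text{ in }Z_2,\dots,Z_{r-1},\qquad[u/\ell,u]\text{ in }Z_r.
\]
This set contains $\gamma$ and is complete in the supremum norm.

\medskip\noindent\emph{Step 2: the location determined by $M\in\mathcal M$.}
For $Y\in K_{r+1}$, let $Y^i$ be $Y$ without its $i$-th entry, and put
\begin{align*}
\Lambda(Y)&=\sum_{i\le r}\gamma(Y^i)+(\ell-r)\gamma(Y^{r+1})\\
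&=(\ell-1)vY_1+\bigl(v+(\ell-2)u\bigr)Y_2+(\ell-1)u\sum_{t=3}^rY_t+ruY_{r+1}.
\end{align*}
For sets $I$ with $1\in I\subseteq\{1,\dots,r\}$, define
\[
F_I(Y)=\frac{\Lambda(Y)-\sum_{i\in I}M(Y^i)}{\ell-|I|},\qquad F=\max_IF_I.
\]
Then $(\ell-|I|)F+\sum_{i\in I}M(Y^i)\ge\Lambda$ for all $I$, with equality for some $I$. Minimizing over $I$ gives
\begin{equation}\label{eq:budget}
(\ell-r)F(Y)+M(Y^1)+\sum_{i=2}^r\min\{F(Y),M(Y^i)\}=\Lambda(Y).
\end{equation}
The numerator of $F_I$ has the following slopes:
\begin{equation}\label{eq:slopes}
\begin{array}{ll}
\text{within }(|I|-1)u\text{ of }(\ell-|I|)v&\text{in }Y_1,\\[2pt]
{[0,\,(\ell-1)u]}&\text{in }Y_2,\dots,Y_r,\\[2pt]
{[(r-|I|)u,\,(r-1/\ell)u]}&\text{in }Y_{r+1}.
\end{array}
\end{equation}
For the middle line, the slope in $Y_2$ is at least $v+(\ell-2)u-(v+u)-2(r-2)u$. The other slopes are at least $(\ell-1)u-2(r-1)u$. Both bounds equal $(\ell-2r+1)u\ge0$. Since $\ell-|I|\ge\ell-r\ge r-1$, all slopes of $F$ lie in $[0,1]$.

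We also have
\begin{equation}\label{eq:easy}
\gamma(Y^{r+1})\le Y_{r+1}\quad\Longrightarrow\quad F(Y)=\gamma(Y^{r+1})=M(Y^{r+1}).
\end{equation}
Indeed, $Y^i\le Y^{r+1}$ coordinatewise, so under this hypothesis every $Y^i$ lies in $D$. Each $F_I(Y)$ is then the average of the values $\gamma(Y^i)$ with $i\le r$, $i\notin I$, and of $\ell-r$ copies of the largest value $\gamma(Y^{r+1})$. In particular, $F(c,\dots,c)=(1-v)c$. Also, $M(0)=0$ gives $F_{\{1\}}(c,0,\dots,0)=vc$. By monotonicity,
\begin{equation}\label{eq:range}
vY_1\le F(Y)\le(1-v)Y_1.
\end{equation}

\medskip\noindent\emph{Step 3: a consistent choice of $M$.}
For $Z\in K_r$ and $y\in[Z_r,Z_1]$, insert $y$ into $Z$ at a position $j\in\{2,\dots,r\}$ to obtain $Y\in K_{r+1}$. Put
\[
G(Z,y)=\max_{I\not\ni j}F_I(Y).
\]
In case of ties the choice of $j$ does not matter, so $G$ is continuous. Set
\[
\delta=\ell-r+1\ge3r-4,\qquad\theta=\frac{r-2}\delta\le\frac13,\qquad\beta=(1+\theta)u\le\frac29.
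\]
The sets used in $G$ have $|I|\le r-1$, so their denominators are at least $\delta$. By~\eqref{eq:slopes}, $G$ has slopes $[v-\theta u,v+\theta u]$ in $Z_1$, $[0,\beta]$ in each of $y,Z_2,\dots,Z_{r-1}$, and $[u/\ell,(r-1/\ell)u/\delta]$ in $Z_r$.

If $\gamma(Z)=Z_r$, then $G(Z,Z_r)=Z_r$. This follows from the proof of~\eqref{eq:easy}, with $j=r$ and $Y^r=Y^{r+1}=Z$. If $\gamma(Z)>Z_r$, we can lower $Z_1,\dots,Z_{r-1}$ toward $Z_r$ until equality holds, so $G(Z,Z_r)\ge Z_r$ by monotonicity. Moreover, $G(Z,Z_1)\le Z_1$ by~\eqref{eq:range}. Thus, whenever $\gamma(Z)\ge Z_r$, the equation $G(Z,y)=y$ has a unique solution in $[Z_r,Z_1]$. Call it $M'(Z)$, and put $M'=\gamma$ on $D$. The two definitions agree where $\gamma(Z)=Z_r$.

We check that $M'\in\mathcal M$. Subtract the equations $G(Z,y)=y$ at two points. This shows that the solution has the slopes of $G$, multiplied by a factor in $[1,1/(1-\beta)]$. The required lower bounds follow. The upper bounds follow from
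\[
\theta+(1+\theta)(v+u)\le1,\qquad1+\theta\le2(1-\beta),\qquad r-1/\ell\le\delta(1-\beta).
\]
The second inequality is immediate. For $r=2$, the other two hold because $\theta=0$, $v+u\le1$, $\beta=1/(2\ell)$ and $\delta\ge2$. For $r\ge4$, they hold because $v+u\le1/2$ and $\delta\ge2r$.

Changing $M$ by $\eta$ in the supremum norm changes $G$ by at most $(r-1)\eta/\delta\le\eta/2$. It therefore changes $M'$ by at most $\eta/(2(1-\beta))\le9\eta/14$. By the contraction principle, some $M\in\mathcal M$ satisfies $M'=M$. Fix this $M$, and note that $0\le M(Z)\le Z_1$.

Extend $F$ symmetrically to $A^{r+1}$. We claim that
\begin{equation}\label{eq:fix}
F(Z,M(Z))=M(Z)\qquad\text{for all }Z\in K_r.
\end{equation}
On $D$ this is~\eqref{eq:easy}. Otherwise, insert $y=M(Z)$ at position $j$ as above. Then $F_I(Y)\le y$ for all $I\not\ni j$, with equality for one of them. Adding $j$ to $I$ subtracts $M(Y^j)=y$ from the numerator and $1$ from the denominator, which preserves this inequality. This proves the claim.

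\medskip\noindent\emph{Step 4: the mechanism.}
Label the agents so that $x_1\ge\dots\ge x_n$. Let $Y=(x_1-x_n,\dots,x_{r+1}-x_n)$ and
\[
f(x)=x_n+F(Y).
\]
By~\eqref{eq:range}, the ratio is at most $2(1-v)=1+(r-1)u$, as required. Put $m_i=a+M(Z)$, where $a$ is the smallest entry of $x_{-i}$ and $Z$ lists its $r$ largest entries minus $a$. Then $m_i=x_n+M(Y^i)$ for $i\le r+1$, and $m_i=m_{r+1}$ for $r+1<i<n$. Also $m_n\ge m_{r+1}$, because the slopes of $M$ sum to at most $v+2(r-1)u\le1$.

We verify that these are anchors. The function $F$ is nondecreasing and $1$-Lipschitz in each variable. By~\eqref{eq:fix}, $f$ therefore lies between $x_i$ and $m_i$ for $i\le r+1$. In particular $m_1\le f$, since $m_1\le x_2\le x_1$.

Next, $f\le m_{r+1}$. This is clear if $x_{r+1}\le m_{r+1}$. Otherwise $M(Y^{r+1})<Y_{r+1}\le Y_r$. Since $M(Z)\ge Z_r$ outside $D$, we get $Y^{r+1}\in D$, and~\eqref{eq:easy} gives $f=m_{r+1}$. For $r+1<i<n$, it follows that either $f=m_i$ or $x_i\le x_{r+1}\le f<m_i$. Finally, $x_n\le f\le m_n$.

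By Lemma~\ref{lem:pay}(a), the payments
\[
p_i=|f-m_i|-m_i+g(x_{-i})-h(x_{-i})
\]
are SP. To add them up, note that $|f-m_i|-m_i=f-2\min\{f,m_i\}$. Since $m_1\le f$, and $f\le m_i$ for $i>r$, Eq.~\eqref{eq:budget} gives
\[
\sum_i\bigl(|f-m_i|-m_i\bigr)=-2\Bigl((\ell-r)f+\sum_{i\le r}\min\{f,m_i\}\Bigr)=-2\bigl(\ell x_n+\Lambda(Y)\bigr).
\]
By the definitions of $H_g$ and $\Lambda$,
\[
\sum_i\bigl(g(x_{-i})-h(x_{-i})\bigr)=2\sum_{i\le\ell}g(x_{-i})=2\bigl(\ell x_n+\Lambda(Y)\bigr).
\]
Hence the mechanism is BB.

Taking $r=2$ gives the ratio $1+1/n$. Taking the largest admissible $r=n/8+O(1)$ and using $\binom{n-2}{r-1}\ge4^{r-1}$ gives $1+2^{-\Omega(n)}$. Theorem~\ref{thm:lower} supplies the lower bound $1+\varepsilon_n\ge1+2^{-n}$.
\end{proof}

\section{Discussions and Concluding Remarks}
\label{sec:end}

With three or more agents, transfers inside the group reduce the deterministic ratio for the maximum distance from $2$ to at most $5/4$. The remaining loss is zero for odd $n$ and exponentially small for even $n$.

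These are guarantees on access to the facility, and they cannot be extended to net costs. Take any deterministic SP and BB mechanism with ratio below $2$. When everyone reports $0$, some agent pays a nonnegative amount. By Lemma~\ref{lem:pay}(b), her net cost is at least $1$ when she alone is at $1$. A remote resident thus pays in full for the distance she is spared. We have also imposed no participation constraint, and our incentive guarantees concern individual misreports only.

The exact deterministic ratio remains open for $n\equiv2\pmod4$ with $n\ge6$. For six agents it lies between $12/11$ and $7/6$. It would also be interesting to know how much randomized mechanisms gain by giving up ex post Pareto efficiency, and what balanced transfers can achieve on trees.

\end{document}
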